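# Sharp Limits on Boosting Data Augmentation with Weight Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the weights along one training run is a cheap way to post-process a network trained on augmented data. Huang, Flinth and Gerken argue from an Ornstein–Uhlenbeck approximation that, for wide and well-fitted classifiers, stochastic weight averaging (SWA) improves equivariance by an unbounded factor, and by more than it improves the loss. We determine what averaging can achieve for the actual SGD iterates of an infinitely wide classifier on cleanly labelled data. Under a standard nondegeneracy condition, the ratio of equivariance loss to loss after $n_{\rm ep}$ epochs is asymptotically at least $(|G|-1)/(2n_{\rm ep})$, where $G$ is the symmetry group. This holds for general averaging schemes, including those with negative weights, and the constant is sharp. We also compute the exact gain of SWA, which is finite and has three phases. In two of them, no convex average of late iterates improves on the last iterate. For deep ReLU networks with $n_Y$ balanced classes, the relative equivariance boost of SWA is below one: with growing depth it tends to $1/2$ if $n_Y=2$ and to $(1-1/n_Y)^2$ if $n_Y\ge3$.

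## 1 Introduction

In many classification tasks, a group of transformations of the input leaves the label unchanged. One can build this symmetry into the architecture, or train an unconstrained network on randomly transformed samples. The second option gives only approximate symmetry. The mean prediction over infinitely many independent runs is exactly equivariant [2, 3], but every member of such an ensemble has to be trained.

Huang, Flinth and Gerken [1] propose to use stochastic weight averaging [4] along a single run instead. They study the factors $R$ and $R_{\rm eq}$ by which averaging reduces the loss and the equivariance loss. They model the end of training by an Ornstein–Uhlenbeck process whose noise covariance $\Sigma$ equals the Hessian $H$, and find that both factors diverge with the averaging time. For wide ReLU networks with $D\ge2$ hidden layers carrying regular representations, their main theorem gives the prediction
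$$
\lim_{T\to\infty}\frac{R_{\rm eq}}{R}\ \ge\ \frac{|G|}{|G|-1}\bigl(1-|G|^{-D}\bigr)>1. \tag{1}
$$

We ask how large these gains can be, for SWA or any other choice of averaging weights. We keep the task of [1]: invariant classification, one true label per input, cross-entropy and infinite width. We do not make the diffusion approximation, and this changes the answer. The relation $\Sigma\approx H$ is derived in [1] from the fact that $H-\Sigma$ is of the order of the fitting error. But $H$ is itself of that order, while $\Sigma$ is of the order of its square. With a constant learning rate, SGD then behaves like a stochastic approximation with step size $1/t$, and its last iterate already averages over the past.

Our contributions are the following.

- We prove a lower bound for general averaging schemes (Theorem 4.9). It depends only on $|G|$ and the number of epochs, and not on the kernel, the labels, the learning rate or the batch size.
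- We compute the exact effect of SWA and bound the gain of every convex average of late iterates (Theorem 4.10). SWA multiplies the loss by Euler's number $e$. Its equivariance boost is a finite constant, determined by the associated support vector machine.
- We evaluate these constants for deep ReLU networks (Corollary 5.1). The boost ratio is below one, in contrast to (1). With two classes, the last iterate attains our lower bound in the limit of large depth. With $n_Y\ge3$ classes, the relative equivariance error decays only with an exponent close to $2/n_Y$. Convex averaging cannot improve this exponent, but extrapolation can (Corollary 5.2).

## 2 Related Work

**Equivariance and data augmentation.** Chen, Dobriban and Lee [5] treat augmentation as averaging over orbits. Equivariance of infinite ensembles is proved in [2, 3]. The results closest to our lower bound concern estimators that are linear in the labels. For least squares with randomly sampled rotations, Klintebäck, Ortner and Silberman [6] find square-root decay of the symmetrization error. For projection estimators, Tahmasebi, Weber and Jegelka [7] show that the cost of partial augmentation is inversely proportional to the number of sampled group elements. We treat the nonlinear SGD trajectory, allow the averaging weights to be optimized, and obtain the sharp constant. We also find phases in which the square-root law fails.

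**Weight averaging.** Iterate averaging goes back to Ruppert [8] and Polyak and Juditsky [9]. The Ornstein–Uhlenbeck model in [1] follows [10]. That gradient covariance and Hessian can differ greatly is emphasized in [11]. The threshold at eigenvalue $1/2$ for step sizes $1/t$ is classical [12], and it is the source of one of our phase boundaries. Our lower bound is a covariance inequality of Cramér–Rao type. Its error terms are controlled with the coupling of Hardt, Recht and Singer [13].

**Separable data.** Soudry et al. [14] show that gradient descent follows a logarithmically growing max-margin ray, and we use their decomposition. Nacson, Srebro and Soudry [15] extend this to binary SGD with small learning rates. They show that the residual is almost surely bounded, and that it converges if the support vectors span the data. Large learning rates are studied in [16, 17]. On augmented data the ray is exactly invariant, so the equivariance error lies entirely in the residual. We need its rate, moments and fluctuations, and derive them below.

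**Neural tangent kernel.** We use the standard infinite-width limit [18–21]. The appendix extends it to averaged weights by counting activation changes, as in [22]. The large-depth limit of the ReLU kernel is known [23].

## 3 Problem Setting

**Dataset and data augmentation.** A finite group $G$ with $|G|\ge2$ acts orthogonally on the input space. We have $M$ unit vectors whose orbits are free and pairwise disjoint. The union $X$ of these orbits has $m=M|G|$ elements. The labels $y(x)\in\{1,\dots,n_Y\}$, $n_Y\ge2$, are constant on orbits.

**Loss functions.** For logits $z:X\to\mathbb R^{n_Y}$, let $p(x)=\operatorname{softmax}z(x)$ and $p^G(x)=\operatorname{softmax}\bigl(|G|^{-1}\sum_g z(gx)\bigr)$. As in [1],
$$
L=-\frac1m\sum_{x\in X}\log p(x)_{y(x)},\qquad L_{\rm eq}=\frac1m\sum_{x\in X}D_{\rm KL}\bigl(p^G(x)\,\|\,p(x)\bigr).
$$

**Learning algorithm.** We run SGD with any fixed learning rate $\eta>0$ and batch size $B$. The samples $X_{t,b}$ are independent and uniform on $X$. Thus $T$ steps amount to $n_{\rm ep}=BT/M$ epochs over the original data. At infinite width, the logits evolve by
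$$
z_{t+1}(x)=z_t(x)+\frac\eta B\sum_{b=1}^B K(x,X_{t,b})\bigl(e_{y(X_{t,b})}-p_t(X_{t,b})\bigr). \tag{2}
$$
We allow any strictly positive definite kernel with $K(gx,gx')=K(x,x')$. The initial value $z_1$ is a nondegenerate Gaussian vector, independent of the batches.

**Averaging schemes.** A scheme specifies, for each $T$, deterministic real weights $\omega_1,\dots,\omega_T$ with sum one. For any sequence $v_t$ we write $v_\omega=\sum_t\omega_tv_t$. The scheme is *admissible* if, as $T\to\infty$,
$$
\sum_t|\omega_t|=O(1),\qquad \omega_t\to0\ \text{ for each fixed }t,\qquad \tau:=\exp\Bigl(\sum_t\omega_t\log t\Bigr)\to\infty .
$$
SWA is the admissible scheme $\omega_t=1/T$, for which $\tau\sim T/e$. A scheme is *late and convex* if its weights are nonnegative and supported on $[T_0,T]$, where $T_0\to\infty$ arbitrarily slowly. Such schemes are admissible. They include the last iterate, as well as tail, checkpoint and exponential moving averages started at $T_0$.

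**Network.** The main instance of (2) is the ReLU network of [1], with $D\ge2$ hidden layers of width $N$:
$$
h^0=W^0x,\qquad h^l=N^{-1/2}W^l\sigma(h^{l-1}),\qquad z=h^D .
$$
The weights $\theta=(W^0,\dots,W^D)$ start as independent standard Gaussians. Put $\mathsf k(\cos\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ and define
$$
c_0=\Theta_0=x^\top x',\quad c_{l+1}=\mathsf k(c_l),\quad \Theta_{l+1}=\Theta_l\,\mathsf k'(c_l)+c_{l+1},\quad K_D=2^{-D}\Theta_D. \tag{3}
$$

**Proposition 3.1.** *The kernels $K_D$ and $c_D$ are strictly positive definite on $X$. Fix $T$ and $\omega$. As $N\to\infty$, the expectations of $L$ and $L_{\rm eq}$ at the averaged weights $\theta_\omega$ converge to their expectations at $z_\omega$. Here $z_t$ solves (2) with $K=K_D$, and $z_1$ is centred with covariance $2^{-D}c_D\otimes\mathrm{Id}$.*

*Proof.* See Appendix A. ∎

**Performance and equivariance boost.** Following [1], we set
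$$
R=\frac{\mathbb E L(z_T)}{\mathbb E L(z_\omega)},\qquad R_{\rm eq}=\frac{\mathbb E L_{\rm eq}(z_T)}{\mathbb E L_{\rm eq}(z_\omega)} .
$$
Expectations are over the initialization and the batches. We call $\rho(\omega)=\mathbb E L_{\rm eq}(z_\omega)/\mathbb E L(z_\omega)$ the *relative equivariance error*. Then $R_{\rm eq}/R=\rho(\mathrm{last})/\rho(\omega)$.

**Margins.** Let $I=\{(x,c):x\in X,\ c\ne y(x)\}$. For $i=(x,c)$ and $j=(x',c')$, put
$$
q_i=z(x)_{y(x)}-z(x)_c,\qquad p_i(q)=p(x)_c,\qquad Q_{ij}=K(x,x')\,(e_{y(x)}-e_c)^\top(e_{y(x')}-e_{c'}).
$$
The matrix $Q$ is positive definite, being a Gram matrix of independent vectors for $K\otimes\mathrm{Id}$. Let $\chi_t(i)$ be $m/B$ times the number of occurrences of $x$ in batch $t$, so that $\mathbb E\chi_t=1$. Products and functions of vectors are taken entrywise. Then (2) becomes
$$
q_{t+1}=q_t+\frac\eta m\,Q\bigl(\chi_t\,p(q_t)\bigr). \tag{4}
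$$

Let $\hat q$ minimize $q^\top Q^{-1}q$ subject to $q\ge1$. This is the hard-margin support vector machine. Its optimality conditions are $\hat q=Q\alpha$, $\alpha\ge0$ and $\alpha_i(\hat q_i-1)=0$. Define
$$
S=\{i:\alpha_i>0\},\qquad \gamma=\min_{i\notin S}\hat q_i ,
$$
with $\gamma=\infty$ if $S=I$. **We assume $\gamma>1$ throughout.** This is strict complementarity, the nondegenerate case of [14, 15]. We verify it for deep networks in Section 5.1.

**Group action on the margins.** The group acts on $I$ by $g(x,c)=(gx,c)$. Let $\Pi$ be the orbit average and $\Pi^\perp=\mathrm{Id}-\Pi$. The matrix $Q$ is invariant, so by uniqueness $\hat q$, $\alpha$ and $S$ are invariant too. Let $Q_S$ be the $S\times S$ block of $Q$. The positive definite matrix
$$
A=\operatorname{diag}(\sqrt\alpha)\,Q_S\operatorname{diag}(\sqrt\alpha)
$$
on $\mathbb R^S$ commutes with $\Pi$. We restrict it to $\Pi^\perp\mathbb R^S$. There, its smallest eigenvalue is denoted by $\lambda$ and its spectral projections by $P_a$.

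## 4 Theoretical Results

Constants $c,C$ may depend on the data, $K$, $\eta$, $B$ and the law of $z_1$. We write $Y_t=O_*(a_t)$ if $(\mathbb E|Y_t|^k)^{1/k}\le C_ka_t$ for every $k$, and $Y_t=o_*(1)$ if all moments tend to zero. By Hölder's inequality, such bounds can be multiplied. We abbreviate
$$
\beta=\min(\gamma,2),\qquad \kappa=\min(\lambda,\beta-1,\tfrac12).
$$

### 4.1 Dynamics close to the max-margin ray

Let $q^*_t=\hat q\log t+q^\circ$, where $q^\circ_i=\log(\eta/(m\alpha_i))$ on $S$ and $q_i^\circ=0$ elsewhere. This vector is invariant. Let $r_t=q_t-q_t^*$, and let $s_t$ be its restriction to $S$.

We have $p_{(x,c)}=e^{-q_{(x,c)}}/(1+\sum_{c'}e^{-q_{(x,c')}})$. Hence $\frac\eta m p(q_t^*+r)$ differs from $\alpha e^{-r}/t$ by at most $Ct^{-\beta}e^{C|r|}$, and the same bound holds for the derivative of the difference. Therefore (4) reads
$$
r_{t+1}=r_t+\frac1t\,Q\bigl(\alpha(\chi_te^{-r_t}-1)\bigr)+f_t(r_t),\qquad |f_t(r)|+|\nabla f_t(r)|\le Ct^{-\beta}e^{C|r|}, \tag{5}
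$$
where the function $f_t$ depends only on batch $t$.

**Lemma 4.1.** *For every $C$, we have $e^{C|r_t|}=O_*(1)$.*

*Proof.* We use the inner product $\langle v,w\rangle=v^\top Q^{-1}w$ and its norm $\|\cdot\|$. By (4),
$$
r_{t+1}=r_t+d_t+\zeta_t/t+O(t^{-\beta}),
$$
where $d_t=\frac\eta mQ\bigl(\chi_t(p(q_t)-p(q_t^*))\bigr)$ and $\zeta_t=Q(\alpha(\chi_t-1))$. The $\zeta_t$ are independent, bounded and centred.

Fix $x$, with label $y$, and let $p,p^*$ be its class probabilities under $q_t,q_t^*$. Since $q_{(x,c)}=\log(p_y/p_c)$,
$$
\sum_{c\ne y}r_{t,(x,c)}(p_c-p^*_c)=-\sum_{c=1}^{n_Y}(p_c-p_c^*)\log\frac{p_c}{p_c^*}\le-\sum_{c\ne y}(p_c-p_c^*)^2\log\frac1{p_c^*}.
$$
The inequality holds because, by concavity, the slope of $\log$ between $p_c^*$ and $p_c$ is at least its slope between $p_c^*$ and $1$.

Now $p_c^*=O(1/t)$ for $c\neq y$, while $\|d_t\|^2\le C\sum_i\chi_t(i)(p_i(q_t)-p_i(q_t^*))^2$. So there is a deterministic $t_1$ with $\langle r_t,d_t\rangle\le-\|d_t\|^2$ for all $t\ge t_1$. For these $t$,
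$$
\|r_t+d_t+\zeta_t/t\|^2\le\|r_t\|^2+2\langle r_t,\zeta_t\rangle/t+2\|\zeta_t\|^2/t^2 .
$$
Thus $V_t=(1+\|r_t\|^2)^{1/2}$ satisfies
$$
V_{t+1}\le V_t+\frac{\langle r_t,\zeta_t\rangle}{tV_t}+Ct^{-\beta}.
$$
The middle terms are martingale differences bounded by $C/t$. By the Azuma–Hoeffding inequality, their partial sums have uniformly bounded exponential moments of every order. The last terms are summable. Finally, the steps before $t_1$ are bounded and $r_1$ is Gaussian. ∎

**Lemma 4.2.** *There are $\delta\in(0,\kappa/2)$ and a random vector $r_\infty$, vanishing on $S$, such that $r_t=r_\infty+O_*(t^{-\delta})$.*

*Proof.* Let $\|s\|_S^2=s^\top Q_S^{-1}s$ and $F(s)=\cosh\|s\|_S-1$. Using $v(1-e^{-v})\ge v^2/(1+|v|)$, we get
$$
\nabla F(s)^\top Q_S\bigl(\alpha(e^{-s}-1)\bigr)=-\frac{\sinh\|s\|_S}{\|s\|_S}\sum_{i\in S}\alpha_is_i(1-e^{-s_i})\le-cF(s).
$$
Put $F_t=F(s_t)$ and $\Delta_t=F_{t+1}-F_t$. By (5), Lemma 4.1 and Taylor's formula,
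$$
\Delta_t=O_*(1/t),\qquad \mathbb E[\Delta_t\mid r_t]\le-cF_t/t+Y_t,\qquad 0\le Y_t=O_*(t^{-\beta}).
$$
For integers $k\ge2$ we have $F_{t+1}^k\le F_t^k+kF_t^{k-1}\Delta_t+C_k(F_t^{k-2}\Delta_t^2+|\Delta_t|^k)$. Young's inequality gives
$$
kF_t^{k-1}Y_t+C_kF_t^{k-2}\Delta_t^2\le\frac{kc}{2t}F_t^k+C_k'\bigl(t^{k-1}Y_t^k+t^{k/2-1}|\Delta_t|^k\bigr).
$$
Choose $0<2\delta<\min(c/2,\kappa)$. Taking expectations,
$$
\mathbb EF_{t+1}^k\le\Bigl(1-\frac{kc}{2t}\Bigr)\mathbb EF_t^k+C''_kt^{-1-2k\delta}.
$$
By induction, $\mathbb EF_t^k=O(t^{-2k\delta})$. Since $F(s)\ge\|s\|_S^2/2$, this shows $s_t=O_*(t^{-\delta})$.

Let $Q_{I,S}$ consist of the columns of $Q$ indexed by $S$. By (5), the increments of $r_t-Q_{I,S}Q_S^{-1}s_t$ are $O_*(t^{-\beta})$. Summing them proves the claim. ∎

**Remark 4.3.** The Gauss–Newton Hessian has trace $\frac1m\sum_xK(x,x)(1-|p_t(x)|^2)$, which is of order $1/t$ by Lemma 4.2. The gradient covariance has trace at most $\frac1m\sum_xK(x,x)|e_{y(x)}-p_t(x)|^2=O_*(t^{-2})$. So $\Sigma\approx H$ fails along the trajectory. Label smoothing, which [1] uses to evaluate the Hessian, does not restore it: at an exact fit of deterministic smoothed targets, every sample gradient vanishes and $\Sigma=0$.

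### 4.2 The losses of an averaged network

We measure the asymmetry of the support margins by
$$
u_t=\sqrt\alpha\;\Pi^\perp s_t .
$$
For the other margins, put $\varphi(v)=e^{-v}-1+v\ge0$ and
$$
J=\frac1m\sum_{i\notin S,\ \hat q_i=\gamma}e^{-(\Pi r_\infty)_i}\,\varphi\bigl((\Pi^\perp r_\infty)_i\bigr).
$$

**Lemma 4.4.** *For every admissible scheme, $\mathbb EL(z_\omega)\sim|\alpha|_1/(\eta\tau)$ and*
$$
L_{\rm eq}(z_\omega)=\frac{e^{Y}|u_\omega|^2}{2\eta\tau}+\tau^{-\gamma}\bigl(J+o_*(1)\bigr),\qquad e^{\pm Y}=1+o_*(1). \tag{6}
$$
*The second term is nonnegative, and it is absent if $S=I$.*

*Proof.* We have $q_\omega=\hat q\log\tau+q^\circ+r_\omega$. Admissibility gives $\sum_t|\omega_t|t^{-\delta}\to0$, so $r_\omega=r_\infty+o_*(1)$ and $s_\omega=o_*(1)$. Jensen's inequality and Lemma 4.1 give $e^{C|r_\omega|}=O_*(1)$.

The loss of one input is $\psi(q)=\log(1+E)$, where $E=\sum_ce^{-q_c}$ is summed over its margins. Here $E=O_*(1/\tau)$. Hence
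$$
L(z_\omega)=\frac1{\eta\tau}\sum_{i\in S}\alpha_ie^{-s_{\omega,i}}+O_*(\tau^{-\beta}),
$$
which proves the first claim.

The divergence $D_{\rm KL}(p^G\|p)$ equals $\psi(q)-\psi(\Pi q)-\nabla\psi(\Pi q)^\top\Pi^\perp q$. On the wrong classes, $\nabla^2\psi=\operatorname{diag}(p)-pp^\top$, so
$$
(1+E)^{-2}\operatorname{diag}(e^{-q})\preceq\nabla^2\psi(q)\preceq\operatorname{diag}(e^{-q}).
$$
On the segment from $\Pi q_\omega$ to $q_\omega$ we have $E\le E^*:=Ce^{|r_\omega|}/\tau$. Up to a factor between $(1+E^*)^{-2}$ and $1$, the equivariance loss therefore equals
$$
\frac1m\sum_{i\in I}e^{-(\Pi q_\omega)_i}\,\varphi\bigl((\Pi^\perp r_\omega)_i\bigr).
$$
The indices outside $S$ give the second term of (6). On $S$ we use $e^{-|v|}\le2\varphi(v)/v^2\le e^{|v|}$. This gives the first term, with $|Y|\le2\log(1+E^*)+C|s_\omega|$. ∎

### 4.3 Correlation with the sampling noise

Random augmentation visits the members of an orbit unequally often. We record the imbalance by
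$$
\xi_t=\sqrt\alpha\;\Pi^\perp\chi_t\in\mathbb R^S,\qquad \Xi_t=\sum_{k<t}\xi_k,\qquad \Gamma=\mathbb E\,\xi_t\xi_t^\top .
$$
The $\xi_t$ are i.i.d., bounded and centred. For $B=1$ and $i=(x,c)$,
$$
(\Pi^\perp\chi_t)_i=m\bigl(\mathbf 1\{X_{t,1}=x\}-|G|^{-1}\mathbf 1\{X_{t,1}\in Gx\}\bigr)
$$
has variance $m(1-1/|G|)=M(|G|-1)$. For general $B$, it follows that
$$
\operatorname{Tr}\Gamma=|\alpha|_1\,M(|G|-1)/B. \tag{7}
$$
We will show that all late iterates have asymptotically the same covariance with the imbalance. Weights that sum to one cannot remove it.

**Lemma 4.5.** *Let $r^{(k)}_t$ be the run in which batch $k$ is replaced by an independent copy. Then $r_t-r_t^{(k)}=O_*(1/k)$, uniformly in $t>k$.*

*Proof.* For $t=k+1$ this follows from (5). Afterwards both runs apply the same maps (4). The Jacobian of such a map is $\mathrm{Id}-QH'$, where $H'$ is symmetric and $0\preceq H'\preceq C\sum_ie^{-q_i}\,\mathrm{Id}$. For small $c_0>0$, the map is therefore nonexpansive for $\|\cdot\|$ on the convex set $\{q:\sum_ie^{-q_i}\le c_0\}$.

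At time $j$ we have $\sum_ie^{-q_{j,i}}=O_*(1/j)$. By Markov's inequality and a union bound, the probability that either run lies outside the convex set at some time after $k$ is $O(k^{-n})$ for every $n$. Off this event the distance never increases. On it we use $r_t,r_t^{(k)}=O_*(1)$ and the Cauchy–Schwarz inequality. ∎

**Lemma 4.6.** *The matrices $C_t=\mathbb E\,u_t\Xi_t^\top$ converge to $\Gamma$.*

*Proof.* Restricting (5) to $S$ and projecting gives
$$
u_{t+1}=u_t+\frac1tA\bigl(\sqrt\alpha\,\Pi^\perp(\chi_te^{-s_t})\bigr)+\sqrt\alpha\,\Pi^\perp f_t(r_t). \tag{8}
$$
Since $u_t$ is independent of $\xi_t$ and $e^{-s_t}=1+O_*(t^{-\delta})$,
$$
\mathbb E\,u_{t+1}\xi_t^\top=A\Gamma/t+O(t^{-1-\delta}).
$$
Averaging (8) over batch $t$ gives $(\mathrm{Id}-A/t)u_t+g_t(r_t)$, where
$$
g_t(r)=\frac1tA\bigl(\sqrt\alpha\,\Pi^\perp\varphi(s)\bigr)+\sqrt\alpha\,\Pi^\perp\mathbb Ef_t(r),\qquad |\nabla g_t(r)|\le C\bigl(|s|/t+t^{-\beta}\bigr)e^{C|r|}.
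$$
The vector $r_t^{(k)}$ has the same law as $r_t$ and is independent of $\xi_k$. For $k<t$, Lemmas 4.1, 4.2 and 4.5 thus give
$$
\mathbb E\,g_t(r_t)\xi_k^\top=\mathbb E\bigl(g_t(r_t)-g_t(r_t^{(k)})\bigr)\xi_k^\top=O(t^{-1-\delta}/k).
$$
Summing over $k$, we obtain
$$
C_{t+1}-\Gamma=(\mathrm{Id}-A/t)(C_t-\Gamma)+O(t^{-1-\delta}\log t).
$$
The errors are summable and $A$ is positive definite, so $C_t\to\Gamma$. ∎

### 4.4 Decay of the non-equivariant component

**Lemma 4.7.** *For every $b<\kappa$ we have $u_t=O_*(t^{-b})$. Moreover, there is $\epsilon>0$ such that the following hold.*

1. *If $2\lambda<\min(\gamma-1,1)$, then $u_t=t^{-\lambda}\bigl(Z+O_*(t^{-\epsilon})\bigr)$ for a random vector $Z$ with all moments finite.*
2. *If $1<\min(\gamma-1,2\lambda)$, then $u_t=\tilde u_t+O_*(t^{-1/2-\epsilon})$, where $\tilde u_t=\sum_{k<t}k^{-1}(k/t)^AA\xi_k$.*

*Proof.* We decompose
$$
\Pi^\perp(\chi e^{-s})=\Pi^\perp\chi+\Pi^\perp\bigl((\chi-1)(e^{-s}-1)\bigr)+\Pi^\perp(e^{-s}-e^{-\Pi s}).
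$$
The last term is $-\Pi^\perp s$, up to an error of at most $C|s|e^{|s|}|\Pi^\perp s|$. So (8) becomes
$$
u_{t+1}=(\mathrm{Id}-A/t)u_t+A\xi_t/t+\nu_t+w_t, \tag{9}
$$
where the $\nu_t=O_*(t^{-1-\delta})$ are martingale differences and
$$
|w_t|\le O_*(t^{-1-\delta})\,|u_t|+O_*(t^{-\beta}).
$$
Enlarge $t_1$ beyond twice the largest eigenvalue of $A$. For $k\ge t_1$, the product $\prod_{j=k+1}^{t-1}(\mathrm{Id}-A/j)$ acts on the $a$-eigenspace as $(k/t)^a(1+O(1/k))$. We solve (9) from time $t_1$ by variation of constants.

The initial value contributes $O_*(t^{-\lambda})$. By the Burkholder and Minkowski inequalities, the martingale terms contribute
$$
O_*\Bigl(\bigl(\textstyle\sum_{k<t}(k/t)^{2\lambda}k^{-2}\bigr)^{1/2}\Bigr)=O_*(t^{-b})\qquad\text{for all }b<\kappa .
$$
If $u_t=O_*(t^{-b'})$, the terms $w_k$ contribute $O_*(t^{-b})$ for all $b<\min(\kappa,b'+\delta)$. Starting from $b'=0$, finitely many repetitions prove the first claim.

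In case 1 we have $\kappa=\lambda<\beta-1$. Hence $w_t=O_*(t^{-1-\lambda-\epsilon})$ for some $\epsilon\in(0,\frac12-\lambda)$. By (9), each increment of $t^\lambda P_\lambda u_t$ is a martingale difference of size $O_*(t^{\lambda-1})$ plus a term $O_*(t^{-1-\epsilon})$. Therefore
$$
t^\lambda P_\lambda u_t=Z+O_*(t^{-\epsilon}). \tag{10}
$$
For $a>\lambda$, variation of constants gives $P_au_t=O_*(t^{-b})$ for all $b<\min(a,\lambda+\epsilon)$. Decreasing $\epsilon$ completes this case.

In case 2 we have $\kappa=\frac12<\lambda$ and $\beta=2$, so $w_t=O_*(t^{-3/2-\delta/2})$. For small $\epsilon$, the initial value, the terms $\nu_k$ and $w_k$, and the $O(1/k)$ corrections to the products each contribute $O_*(t^{-1/2-\epsilon})$. What remains is $\tilde u_t$, apart from its terms with $k<t_1$, which are $O(t^{-\lambda})$. ∎

It remains to show that the leading amplitudes do not vanish.

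**Lemma 4.8.** *If $S\ne I$, then $\mathbb EJ>0$. In case 1 of Lemma 4.7, $\mathbb E|Z|^2>0$.*

*Proof.* For each batch, (4) is the identity plus a bounded continuous map. By Brouwer's fixed point theorem it is surjective. Since $q_1$ has full support, so does $r_{t_0}$ for every $t_0$.

Fix a large constant $C_0$. Start a run at a time $t_0\ge t_1$ from a point with
$$
|r_{t_0}|<C_0,\qquad |s_{t_0}|<C_0t_0^{-\kappa}. \tag{11}
$$
The proofs of Lemmas 4.1, 4.2 and 4.7 apply to this run, with constants independent of $t_0$ and of the point. Indeed, $V_{t_0}$ is bounded, $F_{t_0}=O(t_0^{-2\delta})$, and the initial value in (9) contributes $O((t_0/t)^\lambda t_0^{-\kappa})=O(t^{-\kappa})$. By Lemma 4.2 and, in case 1, by (10),
$$
r_\infty=r_{t_0}+O_*(t_0^{-\delta}),\qquad Z=t_0^\lambda P_\lambda u_{t_0}+O_*(t_0^{-\epsilon}).
$$
Given $i\notin S$ with $\hat q_i=\gamma$, the region (11) contains a nonempty open set on which $|(\Pi^\perp r_{t_0})_i|>1$. In case 1, where $\kappa=\lambda$, it contains one on which $t_0^\lambda|P_\lambda u_{t_0}|>1$. The original run lies in each of these sets at time $t_0$ with positive probability. For large $t_0$, the Markov property then shows that $J>0$, respectively $Z\neq0$, with positive probability. ∎

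### 4.5 Main theoretical results

The standing assumptions are these.

- The network is infinitely wide, so that its logits follow (2).
- The labels are deterministic and invariant, and $G$ acts freely on $X$.
- The max-margin problem is nondegenerate, i.e. $\gamma>1$.

**Theorem 4.9.** *For every learning rate, every batch size and every admissible scheme, as $T\to\infty$,*
$$
\frac{\mathbb EL_{\rm eq}(z_\omega)}{\mathbb EL(z_\omega)}\ \ge\ (1-o(1))\,\rho_0,\qquad \rho_0:=\frac{|G|-1}{2\,n_{\rm ep}} .
$$

*Proof.* The vector $u_t$ is independent of the batches from time $t$ on. Hence $\mathbb E\,u_t^\top\Xi_T=\operatorname{Tr}C_t$ for $t\le T$. Lemma 4.6 and admissibility give $\mathbb E\,u_\omega^\top\Xi_T\to\operatorname{Tr}\Gamma$. With $Y$ as in (6), the Cauchy–Schwarz inequality yields
$$
(\operatorname{Tr}\Gamma+o(1))^2\le\mathbb E\bigl[e^Y|u_\omega|^2\bigr]\;\mathbb E\bigl[e^{-Y}|\Xi_T|^2\bigr].
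$$
Since $\Xi_T=O_*(\sqrt T)$ and $e^{-Y}=1+o_*(1)$, the last factor is $(1+o(1))\,T\operatorname{Tr}\Gamma$. By Lemma 4.4 and (7),
$$
\rho(\omega)\ge(1-o(1))\frac{\operatorname{Tr}\Gamma}{2|\alpha|_1T}=(1-o(1))\frac{M(|G|-1)}{2BT}.\qquad∎
$$

For a function $f$ on the spectrum of $A$, define the noise-weighted mean
$$
\langle f(a)\rangle=\sum_af(a)\,\frac{\operatorname{Tr}(P_a\Gamma)}{\operatorname{Tr}\Gamma}.
$$

**Theorem 4.10.** *SWA satisfies $R\to1/e$, and every late convex scheme satisfies $\limsup R\le1$. If one of the numbers $\gamma-1$, $2\lambda$, $1$ is strictly smaller than the other two, then the following hold, with a constant $c>0$.*

| Phase | Smallest number | Asymptotics of $\rho(\mathrm{last})$ | $\lim R_{\rm eq}/R$ for SWA | Upper bound on $\limsup R_{\rm eq}/R$ for late convex schemes |
|---|---|---|---|---|
| I | $\gamma-1$ | $c\,T^{1-\gamma}$ | $e^{1-\gamma}$ | $1$ |
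| II | $2\lambda$ | $c\,T^{-2\lambda}$ | $(1-\lambda)^2$ | $1$ |
| III | $1$ | $\bigl\langle\frac{a^2}{2a-1}\bigr\rangle\rho_0$ | $\bigl\langle\frac{a^2}{2a-1}\bigr\rangle\big/\bigl\langle\frac{2a}{2a-1}\bigr\rangle$ | $\bigl\langle\frac{a^2}{2a-1}\bigr\rangle$ |

*In particular, $R_{\rm eq}$ stays bounded for SWA and for all late convex schemes. In phase III, the upper bound holds for all admissible schemes.*

*Proof.* Lemma 4.4 gives $R\sim\tau/T$. We have $\tau\sim T/e$ for SWA and $\tau\le T$ for convex schemes, which proves the first sentence.

*Phase I.* Here $2\kappa>\gamma-1$. By Lemma 4.7, the first term of (6) is negligible for the last iterate and for SWA. For both, $\rho\sim c\,\tau^{1-\gamma}$, where $c=\eta\,\mathbb EJ/|\alpha|_1$ is positive by Lemma 4.8. For any late convex scheme, dropping the first term of (6) gives $\rho(\omega)\ge(c-o(1))\tau^{1-\gamma}\ge(c-o(1))T^{1-\gamma}$.

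*Phase II.* For SWA and for late convex schemes, Lemma 4.7 gives
$$
u_\omega=\Bigl(\sum_t\omega_tt^{-\lambda}\Bigr)\bigl(Z+o_*(1)\bigr).
$$
The sum is at least $T^{-\lambda}$. It equals $T^{-\lambda}$ for the last iterate and is asymptotic to $T^{-\lambda}/(1-\lambda)$ for SWA. The second term of (6) is negligible for these two schemes and nonnegative for all others. This proves the row, with $c=\mathbb E|Z|^2/(2|\alpha|_1)>0$.

*Phase III.* For the last iterate and for SWA, the second term of (6) is negligible because $\gamma>2$. By Lemma 4.7, $\rho=\mathbb E|\tilde u_\omega|^2/(2|\alpha|_1)+o(1/T)$. For $t\le t'$ and $t\to\infty$,
$$
\mathbb E\,\tilde u_t^\top P_a\tilde u_{t'}=\operatorname{Tr}(P_a\Gamma)\,\frac{a^2}{(tt')^a}\sum_{k<t}k^{2a-2}\sim\operatorname{Tr}(P_a\Gamma)\,\frac{a^2}{2a-1}\,\frac{t^{a-1}}{t'^{\,a}} .
$$
Setting $t=t'=T$ and using (7) gives $\rho(\mathrm{last})$. For SWA we use
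$$
\frac2{T^2}\sum_{t\le t'\le T}\frac{t^{a-1}}{t'^{\,a}}\sim\frac2{aT},
$$
and obtain $\rho(\mathrm{SWA})\sim\langle2a/(2a-1)\rangle\rho_0$. The upper bound follows from Theorem 4.9. ∎

In phase I, the error comes from margins that are too large to be trained much. In phase II, it comes from a slowly decaying asymmetry created early in training. Only in phase III does it come from ongoing sampling noise, which averaging can reduce.

**Remark 4.11.** Phase III is restrictive. For $i=(x,c)\in S$, the Rayleigh quotient of $\Pi^\perp e_i$ gives $\lambda\le A_{ii}/(1-1/|G|)\le4\alpha_iK(x,x)$. A single support constraint with $\alpha_iK(x,x)<1/8$ therefore excludes this phase.

## 5 Examples

### 5.1 Deep ReLU networks

**Corollary 5.1.** *Fix a dataset as in Section 3 whose $n_Y$ classes have equal size, and let $K=K_D$. For all large $D$ we have $S=I$, so that $\gamma=\infty$. Moreover, the following hold as $T\to\infty$ and then $D\to\infty$.*

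1. *If $n_Y=2$, the network is in phase III. We have $\rho(\mathrm{last})/\rho_0\to1$, and SWA has $R_{\rm eq}/R\to1/2$.*
2. *If $n_Y\ge3$, the network is in phase II, with $\lambda\to1/n_Y$. Every late convex scheme has $\rho(\omega)\ge c_D\,T^{-2\lambda}$ for large $T$, where $c_D>0$. SWA has $R_{\rm eq}/R\to(1-1/n_Y)^2$.*

*Proof.* We first recall the large-depth limit of (3), cf. [23]. On the diagonal, $\Theta_l=l+1$. For $x\ne x'$, write $c_l=\cos\vartheta_l$. Since $c<\mathsf k(c)<1$ for $c<1$, the angles $\vartheta_l$ decrease to zero. The expansion $\mathsf k(\cos\vartheta)=1-\vartheta^2/2+\vartheta^3/(3\pi)+O(\vartheta^4)$ gives
$$
\vartheta_{l+1}=\vartheta_l-\vartheta_l^2/(3\pi)+O(\vartheta_l^3),
$$
and so $\vartheta_l\sim3\pi/l$. As $\mathsf k'(\cos\vartheta)=1-\vartheta/\pi$,
$$
\Theta_{l+1}=\Bigl(1-\frac{3+o(1)}l\Bigr)\Theta_l+1+o(1).
$$
Hence $\Theta_l/l\to1/4$.

Rescaling $K$ changes none of $S$, $A$ and $\langle\cdot\rangle$. After rescaling, $K_D$ converges to $\mathrm{Id}+\frac13\mathbf 1\mathbf 1^\top$. Consider this limit kernel. Since the classes are balanced, $\sum_{(x,c)\in I}(e_{y(x)}-e_c)=0$, and therefore $Q\mathbf 1=n_Y\mathbf 1$. By continuity, $Q^{-1}\mathbf 1>0$ for all large $D$. The optimality conditions then give $\hat q=\mathbf 1$, $S=I$ and $\alpha\to\mathbf 1/n_Y$.

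The constant part of the limit kernel annihilates vectors whose orbit sums vanish. On such vectors, the limit of $A$ acts separately on each input, as the matrix $(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/n_Y$ on $\mathbb R^{n_Y-1}$. Its eigenvalues are $1$ and, if $n_Y\ge3$, also $1/n_Y$. Both claims now follow from Theorem 4.10. ∎

Part 1 shows that, for every finite group, the constant in Theorem 4.9 cannot be improved, even among ReLU networks. In that example SWA multiplies the equivariance loss by $2e$. In part 2, a ten-class problem has a relative equivariance error of order about $T^{-1/5}$, and the boost ratio of SWA is about $0.81$.

### 5.2 A large but finite boost

The bound in phase III cannot be made independent of the kernel. Take two classes and two base points $x_1,x_2$ with different labels. For $b\in[0,1)$, let $K$ have unit diagonal, let $K(gx_1,gx_2)=K(gx_2,gx_1)=b$ for all $g$, and let all other entries vanish.

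Then $S=I$ and $\alpha_i=1/(2(1-b))$. The eigenvalues of $A$ are $1$ and $a=(1+b)/(1-b)$, with equal multiplicities. They have equal weights, since $\Gamma$ is a multiple of $\Pi^\perp$. For SWA, Theorem 4.10 gives
$$
\lim_{T\to\infty}\frac{R_{\rm eq}}R=\frac{a^2+2a-1}{6a-2}.
$$
This takes every value in $[1/2,\infty)$. The large values occur when inputs with different labels are almost indistinguishable to the kernel.

### 5.3 Extrapolation

In phase II, the obstruction is the sign of the averaging weights.

**Corollary 5.2.** *In phase II, let $b=1/(2^\lambda-1)$ and $z_\omega=z_T+b\,(z_T-z_{\lfloor T/2\rfloor})$. Then $R\to2^b>1$, and there is $\epsilon'>0$ such that $R_{\rm eq}/R\ge T^{\epsilon'}$ for all large $T$.*

*Proof.* The scheme is admissible, with $\tau\sim2^bT$. Since $1+b-b\,2^\lambda=0$, the term $Z$ in Lemma 4.7 cancels to leading order, and $u_\omega=O_*(T^{-\lambda-\epsilon})$. Lemma 4.4 gives $\rho(\omega)=O(T^{-2\lambda-2\epsilon}+T^{1-\gamma})$. On the other hand, $\rho(\mathrm{last})\sim cT^{-2\lambda}$, and $2\lambda<\gamma-1$. ∎

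## 6 Conclusion

For infinitely wide classifiers on cleanly labelled data, random augmentation leaves an imbalance within orbits that is shared by all late SGD iterates. This forces a relative equivariance error of at least $(|G|-1)/(2n_{\rm ep})$, asymptotically, for every admissible averaging scheme. The gain from SWA is a finite constant, and for deep ReLU networks on balanced data it is below one. The conclusions of the Ornstein–Uhlenbeck model of [1] therefore do not carry over to SGD in this setting.

Our results are asymptotic, with the width sent to infinity first. Like the theory in [1], they concern the training distribution. They do not contradict the experiments of [1], which use finite networks and, on the practical tasks, test data. We have not treated weight decay, random labels, feature learning or the degenerate case $\gamma=1$. On the boundaries between phases, Theorem 4.9 still applies, but we have not computed the gain of SWA. Since the lower bound does not involve the kernel, it is natural to ask whether it also holds at finite width.

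## References

1. L. Huang, A. Flinth, J. E. Gerken. Boosting data augmentation with stochastic weight averaging. arXiv:2608.14373, 2026.
2. J. E. Gerken, P. Kessel. Emergent equivariance in deep ensembles. ICML, 2024.
3. O. Nordenfors, A. Flinth. Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452, 2024.
4. P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, A. G. Wilson. Averaging weights leads to wider optima and better generalization. UAI, 2018.
5. S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. JMLR, 2020.
6. H. Klintebäck, C. Ortner, L. Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118, 2026.
7. B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
8. D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.
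9. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
10. S. Mandt, M. D. Hoffman, D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.
11. F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. NeurIPS, 2019.
12. V. Fabian. On asymptotic normality in stochastic approximation. Ann. Math. Statist., 1968.
13. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
14. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
15. M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. AISTATS, 2019.
16. J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
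17. K. Emmanouilidis, L. MacDonald, S. Tarmoun, R. Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.
18. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
19. A. G. de G. Matthews, J. Hron, M. Rowland, R. E. Turner, Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. ICLR, 2018; extended version arXiv:1804.11271.
20. G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
21. J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
22. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
23. L. Xiao, J. Pennington, S. S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

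## Appendix A: Proof of Proposition 3.1

We use two known facts about the initialization, on a fixed finite set of inputs and as $N\to\infty$. The logits converge in law to the centred Gaussian with covariance $2^{-D}c_D\otimes\mathrm{Id}$ [19]. The Gram matrix of their parameter gradients converges in probability to $K_D\otimes\mathrm{Id}$ [18, 20]. Below, $O_P$ and $o_P$ denote bounds in probability.

**Positive definiteness.** The power series of $\mathsf k$ has nonnegative coefficients, infinitely many of them positive. For $l\ge1$, the matrix $c_l$ is positive semidefinite, with unit diagonal and all other entries in $[0,1)$. Its entrywise powers converge to the identity, so $c_{l+1}=\mathsf k(c_l)$ is strictly positive definite. The Schur product theorem gives $\Theta_D\succeq c_D$.

**The gradient is almost constant on bounded balls.** Fix an input and an output coordinate. Let $v^{D-1}$ be the corresponding row of $W^D$, and define
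$$
b^l=\sigma'(h^l)\,v^l,\qquad v^{l-1}=N^{-1/2}(W^l)^\top b^l .
$$
The blocks of the gradient are $b^0x^\top/\sqrt N$, then $b^l\sigma(h^{l-1})^\top/N$ for $0<l<D$, and finally $\sigma(h^{D-1})/\sqrt N$. Its norm is at most $C\Lambda^D$, where $\Lambda=1+\max_l\|W^l\|_{\rm op}/\sqrt N$. At initialization, every moment of $\Lambda$ is bounded uniformly in $N$.

Consider a ball of fixed radius around $\theta_1$. On it, each $h^l$ moves by $O_P(1)$ in Euclidean norm, and each $W^l/\sqrt N$ moves by $O(N^{-1/2})$ in operator norm. Given the previous layer, the initial coordinates of $h^l$ are i.i.d. centred Gaussians, whose variance converges in probability to a positive constant. So only $o_P(N)$ of them change sign, uniformly over the ball.

At initialization, condition on the layers below $W^l$. The vector $b^l$ depends on $W^l$ only through $W^l\sigma(h^{l-1})$. The restriction of $W^l$ to the orthogonal complement of $\sigma(h^{l-1})$ is thus independent of $b^l$. Consequently, $v^{l-1}$ is distributed as a linear combination of $\sigma(h^{l-1})$ and a standard Gaussian vector, with coefficients $O_P(1)$. It follows that $\sum_i|v^l_i|^4=O_P(N)$ for all $l$. By the Cauchy–Schwarz inequality, any $o_P(N)$ coordinates of $v^l$ have norm $o_P(\sqrt N)$.

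Downward induction on $l$ now shows that each $b^l$ moves by $o_P(\sqrt N)$ on the ball. Hence the gradient moves by $o_P(1)$, and the network differs from its linearization by $o_P(1)$, uniformly on the ball.

**Convergence of the expectations.** An SGD step has length at most $C\Lambda(\theta_t)^D$. For fixed $T$ and $\omega$, the distances of $\theta_1,\dots,\theta_T$ and $\theta_\omega$ from $\theta_1$ are therefore bounded by a fixed polynomial in $\Lambda(\theta_1)$. In particular, they are $O_P(1)$. By induction on $t$, the logits at these points converge jointly in law to $z_1,\dots,z_T$ and $z_\omega$.

These logits differ from the initial ones by at most a polynomial in $\Lambda(\theta_1)$, so their second moments are bounded uniformly in $N$. Both losses are continuous and grow at most linearly in the logits. They are thus uniformly integrable, and their expectations converge. ∎
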